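# Exact Thompson Sampling Is Near-Minimax Optimal for Non-Stationary Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Thompson sampling* (TS) is usually adapted to *non-stationary multi-armed bandits* (NS-MABs) by altering its posterior with a sliding window, a discount factor or restarts. We prove that a suitable prior makes these alterations unnecessary. For an explicit Markov prior on the expected rewards, with one tuned rate, exact posterior sampling has frequentist dynamic regret $\widetilde O(\sqrt{KT\Phi_T})$ in *every* subgaussian NS-MAB with $K$ arms, horizon $T$ and expected rewards in $[0,1]$. Here $\Phi_T$ counts the nearly stationary phases. This gives the minimax rates, up to logarithms, with no assumption on the gaps: $\sqrt{K\Upsilon_TT}$ for $\Upsilon_T$ abrupt changes and $(KV_T)^{1/3}T^{2/3}$ for total variation $V_T$. A version that sets the rate from the data attains the same bounds with no knowledge of the non-stationarity, and it never discards its posterior. The choice of prior matters. Under the usual change-point prior, TS is sliding-window TS with the window drawn from its posterior, and we show that it suffers $\widetilde\Omega(T^{4/7})$ regret with two arms and two changes, whatever its hazard rate.

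## I. Introduction

In a *multi-armed bandit*, a learner repeatedly picks one of $K$ arms and sees only the reward of that arm. In a *non-stationary* bandit (NS-MAB) the expected rewards move over time, and the learner is compared with an oracle that plays the best arm of each round. Two classes have received most of the attention. In *abruptly changing* environments the expected rewards change at $\Upsilon_T$ unknown rounds [10]. In *smoothly changing* ones they drift by a total amount $V_T$ [7]. Up to logarithms, the minimax regrets are $\sqrt{K\Upsilon_TT}$ and $(KV_T)^{1/3}T^{2/3}$.

*Thompson sampling* (TS) [18] plays each arm with the posterior probability that it is the best. This rule makes sense in a changing world, since one may put a prior on whole trajectories of expected rewards [14]. The frequentist theory has instead studied algorithms that keep a stationary model and forget data. The general analysis of Fiandri, Metelli and Trovò [9] bounds the suboptimal pulls of sliding-window TS by $O(|\mathcal F_\tau|+T\ln\tau/(\Delta_\tau^2\tau))$. Here $\tau$ is the window, $\mathcal F_\tau$ contains the rounds whose window is misleading, and $\Delta_\tau$ is a minimum gap. The bound requires a suitable $\tau$ and is vacuous for small gaps.

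This leaves three questions. Can TS be minimax optimal in NS-MABs? Can Bayes' rule itself decide what to forget? Can this be done without knowing how much the environment changes?

**Original Contributions.** We answer all three positively, up to logarithmic factors.

- Section II reviews earlier work, and Section III states the problem.
- Section IV defines a prior under which arms improve by jumps of all scales and deteriorate very rarely. `Jump-TS` is exact TS for this prior. `Auto-Jump-TS` sets the jump rate from the data.
- Section V bounds the regret of both algorithms in an arbitrary NS-MAB.
- Section VI derives the minimax rate for abrupt changes. It also shows that choosing a sliding window by Bayes' rule is polynomially suboptimal.
- Section VII derives the minimax rate for smooth changes.

All proofs are in Appendices A and B.

## II. Related Works

### A. Thompson Sampling

For stationary bandits, Agrawal and Goyal [3] proved that TS is near-minimax optimal. For NS-MABs, gap-dependent guarantees have been given for sliding-window TS [19, 9] and discounted TS [16], with the forgetting parameter tuned to the environment. Kim and Tewari [12] give a gap-free bound of order $V_T^{1/4}T^{3/4}$ for a discounted linear TS.

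The closest algorithms to ours are those of Mellor and Shapiro [14]. They sample from the posterior of a change-point model [2] and are evaluated empirically. Liu, Van Roy and Xu [13] and Min and Russo [15] study posterior sampling in changing environments in terms of *Bayesian* regret, where the environment is drawn from the prior.

We know of no earlier frequentist minimax guarantee for exact posterior sampling in NS-MABs.

### B. Non-Stationary Bandits

The minimax rates themselves are known. With tuning, they are attained by `Exp3.S` [4] and `Rexp3` [7]. Without tuning, they are attained by `AdSwitch` [5] for abrupt changes, and by the algorithm of Chen et al. [8] and `MASTER` [20] for both classes. Refinements count only changes of the best arm [1, 17]. These tuning-free methods schedule random periods of re-exploration and restart after a detection.

We borrow the following ideas.

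- The partition into nearly stationary phases comes from [8, 20].
- Randomized exploration at all scales comes from [5, 8], and our two tests are modeled on those of [20].
- A small reset probability keeps every hypothesis alive, as in fixed share [11].
- Lemma A.5(a) uses the comparison of selection probabilities of [3].
- Our lower bound ends with the change of measure of [10].

The prior and the analysis of its posterior are, to our knowledge, new.

## III. Problem Definition

Let $2\le K\le T$. The expected rewards $\mu_{i,t}\in[0,1]$ are arbitrary and fixed in advance. In round $t$ the learner plays $I_t$ and observes $X_t=\mu_{I_t,t}+\xi_t$.

**Assumption III.1 (Subgaussian rewards).** Conditionally on everything that precedes the observation of $X_t$, we have $\mathbb E[e^{\lambda\xi_t}]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

This covers unit-variance Gaussian rewards and all rewards in $[0,1]$, including Bernoulli ones. With $\mu_t^*=\max_i\mu_{i,t}$, the *frequentist dynamic regret* is
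$$R_T=\mathbb E\sum_{t=1}^T(\mu^*_t-\mu_{I_t,t}).$$
We write $\ell=\ln T$, and $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

## IV. Algorithms

The learner models the expected reward of each arm as an independent Markov chain $(\vartheta_t)$ on the grid $\Theta=\{0,1/T,2/T,\dots,2\}$, started from the uniform distribution.

**Definition IV.1 (Jump kernel $P_{h,\eta}$).** Let $Z=\sum_{k=1}^{2T}1/k$. One step of the chain has two stages.

1. *Jumps.* Independently for each $k\in\{1,\dots,2T\}$, add a $\mathrm{Poisson}(h/(kZ))$ number of increments $k/T$. Truncate the result at $2$.
2. *Reset.* With probability $\eta$, replace the result by a uniform draw from $\Theta$.

The number of jumps in a step is thus $\mathrm{Poisson}(h)$, and their sizes are roughly log-uniform. We call $h$ the *intensity*.

**Algorithm 1 (Posterior sampling).** Let $\pi_{i,1}$ be uniform on $\Theta$ for each arm $i$. In round $t$:

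1. Draw $\theta_{i,t}\sim\pi_{i,t}$ independently. Play $I_t\in\arg\max_i\theta_{i,t}$ and observe $X_t$.
2. Multiply $\pi_{I_t,t}(\theta)$ by $e^{-(X_t-\theta)^2/2}$ and normalize.
3. For each arm $i$, apply the kernel $P_{h_{i,t},\eta}$ to obtain $\pi_{i,t+1}$.

`Jump-TS`$(\rho)$ is Algorithm 1 with $h_{i,t}=\rho$ and $\eta=e^{-\ell^3}$. For unit-variance Gaussian rewards, it samples from the exact posterior of a fixed prior, with no variance inflation. For other rewards it uses the same Gaussian likelihood.

`Reset-TS`$(\eta)$ is Algorithm 1 with $h_{i,t}=0$. It is the Gaussian, discretized form of the per-arm change-point TS of [14]. Given the last reset of an arm, its posterior is the stationary posterior of the rewards observed since then. So `Reset-TS` is sliding-window TS in which each arm draws its window from the posterior.

**Algorithm 2 (`Auto-Jump-TS`).** Let $\eta=e^{-\ell^3}$ and $\Gamma=\ell^8$. Run Algorithm 1 once over the whole horizon, and choose its intensities as follows. Time is divided into *blocks*, each with a nominal length $\tau$. The first block has $\tau=1$. In round $t$ of a block that began in round $a$:

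1. Use $h_{i,t}=\min\{1,\,1/(K\tau U_{i,t})\}$, where the $U_{i,t}$ are fresh independent uniform variables on $(0,1)$.
2. If $\tau>1$, raise an *alarm* when one of the following holds, where $y$ is the level stored at the end of the previous block:
$$\sum_{u=a}^t(y-X_u)>\Gamma\sqrt{K\tau},\tag{drop}$$
$$\max_{1\le n\le t-a+1}\Big\{\frac1n\sum_{u=t-n+1}^tX_u-4\sqrt{\ell/n}\Big\}>y+\Gamma\sqrt{K/\tau}.\tag{rise}$$
3. After an alarm, begin a new block with $\tau=1$. Otherwise, if the block has lasted $\tau$ rounds, set $y$ to the positive part of its average reward and begin a new block of nominal length $2\tau$.

An alarm changes only the future intensities. The posterior is never discarded, and no pull is forced. Since the intensities depend on past rewards, `Auto-Jump-TS` is an empirical Bayes method.

## V. Regret Analysis for the General Non-Stationary Environment

We measure non-stationarity by the number of phases within which the changes are too small to matter.

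**Definition V.1 (Flat intervals and the index $\Phi_T$).** An interval of rounds $J$ is *flat* if $|\mu_{i,t}-\mu_{i,t'}|\le\sqrt{K/|J|}$ for all arms $i$ and all $t,t'\in J$. The index $\Phi_T$ is the smallest number of flat intervals that partition $\{1,\dots,T\}$.

Single rounds are flat, so $1\le\Phi_T\le T$. Subintervals of flat intervals are flat.

**Theorem V.1 (General analysis for `Jump-TS`).** *Under Assumption III.1, for every $\rho\in[T^{-2},1]$, `Jump-TS`$(\rho)$ satisfies*
$$R_T\lesssim\ell^6\Big(KT\sqrt\rho+\frac{\Phi_T}{\sqrt\rho}\Big).$$
*In particular, if $\Phi_T\le\bar\Phi\le T$ and $\rho=\bar\Phi/(KT)$, then $R_T\lesssim\ell^6\sqrt{KT\bar\Phi}$.*

**Theorem V.2 (General analysis for `Auto-Jump-TS`).** *Under Assumption III.1, `Auto-Jump-TS`, whose only inputs are $K$ and $T$, satisfies*
$$R_T\lesssim\ell^9\sqrt{KT\Phi_T}.$$

The first term in Theorem V.1 is the cost of checking whether neglected arms have improved. The second charges $\rho^{-1/2}$ per phase for recovering from whatever posterior the earlier phases left behind.

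This recovery is the main difficulty. The posterior has no closed form, and it may be confidently wrong about an arm that it has stopped playing. Three features of the construction deal with this.

*Scale-free jumps give optimism.* Take a trajectory that ends $\delta$ below the true expected reward, and insert one more jump, of size about $\delta$. The new trajectory ends above the truth and explains the data almost as well. The prior cost of the insertion does not depend on $\delta$. This bounds the probability of an optimistic sample from below, whatever the shape of the posterior (Lemma A.4).

*Rare resets make the recovery last.* Between resets, trajectories are monotone, and monotone trajectories cannot fit much noise. So an arm that has been played enough in a phase is not underestimated again in that phase (Lemma A.3). A real decline is still learned, at a cost of only about $\ln(1/\eta)=\ell^3$ in log-likelihood (Lemma A.1).

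*Heavy-tailed intensities reveal short phases.* In `Auto-Jump-TS`, an occasional large $h_{i,t}$ makes the posterior itself re-explore arm $i$. The tail of $1/U_{i,t}$ produces this at the right frequency for every phase length and gap, while raising the mean intensity by only a logarithmic factor.

## VI. Regret Analysis for Abruptly Changing Environments

A round $t\ge2$ is a *breakpoint* if $\mu_{i,t}\ne\mu_{i,t-1}$ for some arm $i$. Let $\Upsilon_T$ be the number of breakpoints.

**Theorem VI.1 (Abruptly changing environments).** *Under Assumption III.1, both `Jump-TS` with $\rho=(\Upsilon_T+1)/(KT)$ and `Auto-Jump-TS` satisfy*
$$R_T=\widetilde O\big(\sqrt{K(\Upsilon_T+1)T}\big).$$

No condition is placed on the gaps, the sizes of the changes or their spacing. When $K(\Upsilon_T+1)\le T$, concatenating $\Upsilon_T+1$ copies of the stationary lower bound of [4] shows that this rate is optimal up to logarithms.

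One might expect the same result from the simpler prior that only resets. That prior fails.

**Theorem VI.2 (Lower bound for `Reset-TS`).** *Let $K=2$ and let $T$ exceed an absolute constant. For every $\eta\in[0,1]$, there is an environment with unit-variance Gaussian rewards and $\Upsilon_T\le2$ in which `Reset-TS`$(\eta)$ has*
$$R_T\gtrsim T^{4/7}/\ell^8.$$

The intuition is that a uniform reset produces a change of size about $\Delta$ with probability only about $\Delta$. A hazard rate high enough to find small improvements therefore wastes too many pulls looking for large ones.

## VII. Regret Analysis for Smoothly Changing Environments

Let $V_T=\sum_{t<T}\max_i|\mu_{i,t+1}-\mu_{i,t}|$.

**Theorem VII.1 (Smoothly changing environments).** *Let $\bar\Phi=\min\{T,\,1+(2T/K)^{1/3}V_T^{2/3}\}$. Under Assumption III.1, both `Jump-TS` with $\rho=\bar\Phi/(KT)$ and `Auto-Jump-TS` satisfy*
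$$R_T=\widetilde O\big((KV_T)^{1/3}T^{2/3}+\sqrt{KT}\big).$$

The first term matches the lower bound of [7], and the second is unavoidable even without changes. If the expected rewards are $\sigma$-Lipschitz in time, the bound is $\widetilde O((K\sigma)^{1/3}T+\sqrt{KT})$. Unlike the TS bounds of [19, 16, 9], it needs no assumption on how often two arms are nearly tied.

## VIII. Conclusions

With a suitable prior, exact posterior sampling is near-minimax optimal in NS-MABs, and the one rate in that prior can be learned without restarts. The standard change-point prior is polynomially worse.

The results have limits. The logarithmic factors and the threshold $\Gamma$ are not optimized, and we make no empirical claim. The index $\Phi_T$ counts changes that leave the best arm unchanged, so the bounds of [9, 1, 17] can be smaller when the expected rewards fluctuate widely without crossing. We also do not know whether a single fixed prior, with no data-dependent intensity, can achieve Theorem V.2.

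## References

[1] Y. Abbasi-Yadkori, A. György, N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. *JMLR*, 2023.

[2] R. Adams, D. MacKay. Bayesian online changepoint detection. arXiv:0710.3742, 2007.

[3] S. Agrawal, N. Goyal. Near-optimal regret bounds for Thompson sampling. *J. ACM*, 2017.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[5] P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

[6] P. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.*, 2018.

[7] O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.

[8] Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. *COLT*, 2019.

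[9] M. Fiandri, A. M. Metelli, F. Trovò. Sliding-window Thompson sampling for non-stationary settings. arXiv:2409.05181, 2024.

[10] A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

[11] M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[12] B. Kim, A. Tewari. Randomized exploration for non-stationary stochastic linear bandits. arXiv:1912.05695.

[13] Y. Liu, B. Van Roy, K. Xu. Nonstationary bandit learning via predictive sampling. *AISTATS*, 2023.

[14] J. Mellor, J. Shapiro. Thompson sampling in switching environments with Bayesian online change detection. *AISTATS*, 2013.

[15] S. Min, D. Russo. An information-theoretic analysis of nonstationary bandit learning. *ICML*, 2023.

[16] H. Qi, Y. Wang, L. Zhu. Discounted Thompson sampling for non-stationary bandit problems. arXiv:2305.10718, 2023.

[17] J. Suk, S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.

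[18] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

[19] F. Trovò, S. Paladino, M. Restelli, N. Gatti. Sliding-window Thompson sampling for non-stationary settings. *JAIR*, 2020.

[20] C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.

## Appendix A. Additional Lemmas

Since $R_T\le T$, we assume throughout that $T$ exceeds a large absolute constant. Facts C.1–C.3 are stated in Appendix C.

**Notation.** Let $\mathcal H_t$ be the history through round $t$, including the intensities $h_{i,t}$. *Step $v$* is the transition from $\vartheta_v$ to $\vartheta_{v+1}$. Put $\theta_t^{\max}=\theta_{I_t,t}$. For an interval $I$, let $N_i(I)$ be the number of pulls of arm $i$ in $I$, and let $S_i(I)$ be the sum of the noises of these pulls.

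Let $\mathcal E_a$ be the event that, for all arms $i$ and all intervals $I\subseteq[a,T]$,
$$|S_i(I)|\le4\sqrt{\ell N_i(I)}\qquad\text{and}\qquad\Big|\sum_{t\in I}\xi_t\Big|\le4\sqrt{\ell|I|}.$$
Fact C.1 and a union bound over the arm, the starting round and the number of terms give $\mathbb P(\mathcal E_a^c\mid\mathcal H_{a-1})\le4T^{-5}$.

In this appendix $J=[a,b]$ is an interval, and **all probabilities are conditional on an arbitrary history $\mathcal H_{a-1}$**. We use only that $\pi_{i,a}(\theta)\ge\eta/|\Theta|$ for all $\theta$.

We call $J$ a *$\rho$-interval* if $\eta=e^{-\ell^3}$, $\rho\in[T^{-2},1]$, $|J|\le1/\rho$, and the intensities on $J$ are either all $\rho$ or all $\min\{1,\rho/U_{i,t}\}$. In both cases $\rho\le h_{i,t}\le1$ and $\mathbb Eh_{i,t}\le3\ell\rho$. Since $\mathbb Ee^{h_{i,t}}\le e^{6\ell\rho}$, the event
$$\mathcal G_J=\mathcal E_a\cap\Big\{\sum_{t\in J}h_{i,t}\le\ell^2\text{ for all }i\Big\}$$
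has probability at least $1-5T^{-5}$.

Fix an arm $i$, and drop its index where possible. Fix $\nu\in\Theta$ and $\varepsilon\ge1/T$ such that
$$\nu\le\mu_{i,t}\le\nu+\varepsilon\qquad\text{for all }t\in J.\tag{1}$$
When the arm is played in round $t$, its likelihood is proportional to $L_t(\theta)=\exp((\theta-\mu_{i,t})\xi_t-(\theta-\mu_{i,t})^2/2)$. With $g=\theta-\theta'$,
$$\ln\frac{L_t(\theta)}{L_t(\theta')}=g\xi_t+g(\mu_{i,t}-\theta')-\frac{g^2}2.\tag{2}$$

**Lemma A.1 (High samples).**

*(a) Let $\eta\in(0,1/2]$, $\alpha\in(0,1]$ and $\Delta>0$, and let the intensities be arbitrary. Suppose all points of $A\subseteq\Theta$ are at least $\max_{t\in J}\mu_{i,t}+\Delta$. Then*
$$\frac{\Delta^2}{20}\,\mathbb E\,\#\{t\in J:I_t=i,\ \pi_t(A)\ge\alpha\}\le2\ln\frac{|\Theta|}\eta+\ln\frac2\alpha+\frac5\alpha\,\mathbb E\sum_{t\in J}(h_t+\eta)+\varepsilon^2\,\mathbb EN(J).$$

*(b) Let $J$ be a $\rho$-interval of length $n$ on which every arm satisfies (1), with its own $\nu$ and a common $\varepsilon$. Then*
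$$\mathbb E\sum_{t\in J}(\theta^{\max}_t-\mu_{I_t,t})_+\lesssim n\varepsilon+\ell^{3/2}\big(\sqrt{Kn}+Kn\sqrt\rho\big).$$

*Proof.* (a) Consider a round in which arm $i$ is played, and write $\mu=\mu_{i,t}$. Let $q$ be a distribution on $\Theta$ determined by the past, with mean $m_q$. Write $q(f)$ for the integral of $f$.

We take expectations over $\xi_t$, which has mean zero. For any $\lambda$, Jensen's inequality, Assumption III.1 and Fact C.2 give
$$\mathbb E\ln q(L_t)\le\ln\mathbb E\big[q(L_t)e^{-\lambda\xi_t}\big]\le\frac{\lambda^2}2+\ln q\big(e^{-\lambda(\theta-\mu)}\big)\le\lambda^2-\lambda(m_q-\mu).$$
Optimizing over $\lambda$,
$$\mathbb E\ln q(L_t)\le-(m_q-\mu)^2/4.\tag{3}$$

Define the potential $\Psi_t=\ln(\pi_t(A)+\alpha)-2\ln\pi_t(\nu)$, and let $q$ be proportional to $(\mathbf 1_A+\alpha)\pi_t$. The Bayes update changes $\Psi$ by $\ln q(L_t)+\ln\pi_t(L_t)-2\ln L_t(\nu)$. By (3), the expected change is at most
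$$-\tfrac14\big[(m_q-\mu)^2+(m_{\pi_t}-\mu)^2\big]+\varepsilon^2.$$

Suppose $\pi_t(A)\ge\alpha$, and let $m_A$ be the mean of $\pi_t$ conditioned on $A$. Then $m_q=wm_A+(1-w)m_{\pi_t}$ with $w\ge1/2$. Hence $\Delta\le m_A-\mu\le2|m_q-\mu|+|m_{\pi_t}-\mu|$, and the bracket is at least $\Delta^2/5$.

The kernel raises $\pi(A)$ by at most $h_t+\eta$, and multiplies $\pi(\nu)$ by at least $e^{-h_t}(1-\eta)$. So it raises $\Psi$ by at most $5(h_t+\eta)/\alpha$. Sum over $J$, using $\Psi_a\le\ln2+2\ln(|\Theta|/\eta)$ and $\Psi_{b+1}\ge\ln\alpha$.

(b) Let $0<\Delta\le2$. For each arm, apply (a) with $A=\{\theta\ge\nu+\varepsilon+\Delta\}$ and $\alpha=\sqrt{\ell\rho}/\Delta$. The rounds with $\pi_t(A)<\alpha$ produce at most $\alpha n$ samples in $A$ in expectation. Summing over the arms,
$$\mathbb E\,\#\{t\in J:\theta^{\max}_t-\mu_{I_t,t}\ge\varepsilon+\Delta\}\lesssim\frac{K\ell^3+n\varepsilon^2}{\Delta^2}+\frac{Kn\sqrt{\ell\rho}}\Delta.$$
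This also holds, trivially, when $\alpha>1$. Integrate over $\Delta$ from $\varepsilon+\sqrt{K\ell^3/n}$ to $2$, and bound the count by $n$ below that range. ∎

The next estimate is of a kind familiar from isotonic regression [6].

**Lemma A.2 (Monotone trajectories).** *Let $\zeta_1,\dots,\zeta_m$ be the noises of consecutive pulls of one arm in $[a,T]$. On $\mathcal E_a$, all real numbers $g_1\le\dots\le g_m$ satisfy*
$$\sum_j(g_j\zeta_j-g_j^2/4)\le D:=64\ell^2.$$

*Proof.* Suppose first that $g_1\ge0$, and put $g_0=0$. Summation by parts and the Cauchy–Schwarz inequality give
$$\sum_jg_j\zeta_j\le4\sqrt\ell\sum_j(g_j-g_{j-1})\sqrt{m-j+1}\le4\sqrt\ell\sum_j\frac{g_j}{\sqrt{m-j+1}}\le\sqrt{32}\,\ell\,\|g\|_2.$$
This is at most $\|g\|_2^2/4+32\ell^2$. In general, treat the nonnegative terms in this way, and the negative terms in the same way with time reversed. ∎

**Paths.** From now on $J$ is a $\rho$-interval. For $t\in J$, a *path* consists of $\vartheta_a\sim\pi_a$ together with the jumps and resets of steps $a,\dots,t-1$, drawn with the realized intensities. Its *weight* is its prior probability times the product of $L_u(\vartheta_u)$ over the pulls $u\in[a,t-1]$.

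Let $Q_t$ be the normalized weight. Under $Q_t$, the state $\vartheta_t$ has law $\pi_t$. The part of the path from any time $u\le t$ onward has the same description, started from $\pi_u$.

A path with $r$ resets consists of at most $r+1$ nondecreasing pieces, and Lemma A.2 applies to each piece. Under the prior,
$$\mathbb E_{\rm prior}\,e^{(r+1)D}\le2e^D,\qquad\mathbb E_{\rm prior}\big[e^{(r+1)D}\mathbf 1\{r\ge1\}\big]\le e^D\big((1+\eta e^D)^T-1\big)\le2T\eta e^{2D}.\tag{4}$$

On $\mathcal G_J$ we also have two lower bounds on prior probabilities.

- **(P1)** The chain equals $\nu$ throughout with probability at least $(\eta/|\Theta|)e^{-\ell^2}(1-\eta)^T\ge e^{-2\ell^3}$.
- **(P2)** Given $\vartheta_v\le z$ with $z\in\Theta$, the chain equals $z$ at all times $v+1,\dots,t$ with probability at least $\frac{\rho}{2TZ}e^{-\ell^2}(1-\eta)^T\ge e^{-2\ell^2}$.

A *scale* is a number $\Delta=2^k/T$, with $k$ an integer and $32\varepsilon\le\Delta\le1$. For a scale $\Delta$, put
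$$B=\Theta\cap[0,\nu-\Delta],\qquad n_\Delta=400\ell^3/\Delta^2,\qquad N_t=N([a,t-1]).$$

**Lemma A.3 (Resets do not cause underestimation).** *On $\mathcal G_J$, the following hold for every scale and every $t\in J$.*

*(a) If $N_t\ge n_\Delta$, then $\pi_t(B)\le1/T$.*

*(b) If $a\le u<t$ and $\pi_u([0,\nu])\ge1/2$, then $Q_t(\vartheta_t\in B\text{ and some step in }[u,t-1]\text{ resets})\le1/T$.*

*Proof.* Let $z=\nu+\Delta/4\in\Theta$ and $F=B\cup(\Theta\cap(z,2])$. For $\theta\in F$, equation (2) gives, at every pull in $J$,
$$\ln\frac{L(\theta)}{L(z)}\le g\xi-\frac{g^2}4\quad\text{with }g=\theta-z,\tag{5}$$
$$\ln\frac{L(\theta)}{L(\nu)}\le g\xi-\frac{g^2}4-\frac{\Delta^2}{128}\quad\text{with }g=\theta-\nu.\tag{6}$$
For (5), the term $g(\mu-z)$ is nonpositive if $\theta>z$, and at most $|g|\Delta/4\le g^2/5$ if $\theta\in B$. For (6), we have $|g|\ge\Delta/4$ and $g(\mu-\nu)\le|g|\varepsilon\le g^2/8$.

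For $a\le v<t$, let $E_v$ be the set of paths such that $\vartheta_v\le z$, the states at times $v+1,\dots,t$ lie in $F$, and some step in $[v,t-1]$ resets.

Fix the path up to time $v$, with $\vartheta_v\le z$. Measure the weight of its continuations relative to the likelihood of the constant $z$. By (5), Lemma A.2 and (4), the continuations in $E_v$ have total weight at most $2T\eta e^{2D}$. By (P2), the continuations equal to $z$ have weight at least $e^{-2\ell^2}$. Hence
$$Q_t(E_v)\le2T\eta e^{2D+2\ell^2}\le T^{-3}.$$

A path that ends in $B$ and visits $\Theta\setminus F$ belongs to $E_v$, where $v$ is the time of its last visit. Indeed $\vartheta_t<\vartheta_v\le z$, and only a reset can lower the state. These paths therefore have total probability at most $T^{-2}$.

(a) It remains to treat the paths that stay in $F$ on $[a,t]$. By (6), Lemma A.2, (4) and (P1), their probability is at most $2\exp(D-N_t\Delta^2/128+2\ell^3)\le T^{-2}$.

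(b) Start the paths from $\pi_u$. It remains to treat those that stay in $F$ on $[u,t]$ and reset. Relative to the likelihood of the constant $z$, their weight is at most $2T\eta e^{2D}$.

Compare them with the paths that have $\vartheta_u\le\nu$ and equal $z$ afterward. A pull in round $u$ costs these paths a factor no smaller than $e^{-6-8\sqrt\ell}\ge e^{-\ell}$. By (P2), their weight is at least $\frac12e^{-2\ell^2-\ell}$. The ratio of the two weights is at most $T^{-2}$. ∎

Let $\Lambda=\{(5/6)^j:j=0,\dots,\lfloor6\ell\rfloor\}$. Step $v$ is *spoiled at round $t$* if there are $u\in[v+1,t-1]$ and $\lambda\in\Lambda$ with
$$\lambda S([v+1,u])+\tfrac12\lambda^2N([v+1,u])<-\ln(70\ell).$$
Since $|\Lambda|\le7\ell$, Fact C.1 gives
$$\mathbb P(\text{step }v\text{ is ever spoiled}\mid\mathcal H_v)\le1/10.\tag{7}$$

Let $t^\circ$ be the first $t\in J$ with $\pi_t([0,\nu])\ge1/2$, and let $t^\circ=\infty$ if there is none. For $p\in(0,1/2]$, round $t$ is *$p$-good at scale $\Delta$* if
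$$\pi_t(B)\le1/T,\qquad\text{or}\qquad N_t<n_\Delta\ \text{ and }\ \pi_t(\Theta\setminus B)\ge p.$$

**Lemma A.4 (Optimism by inserting a jump).** *There is an absolute constant $C_0$ such that, on $\mathcal G_J$, a round $t\in J$ is $p$-good at every scale whenever $t<t^\circ$ or*
$$\sum_{v\in[t^\circ,t-1]\text{ not spoiled at }t}h_v\ \ge\ C_0\ell^6p.$$

*Proof.* By Lemma A.3(a), we may assume $N_t<n_\Delta$. We may also assume $\pi_t(B)\ge1/2$, since otherwise the round is good. This settles the case $t<t^\circ$.

Let $M$ be the number of jumps of the path. By (2), for every $\theta$ and $g=\theta-\nu$, we have $\ln(L(\theta)/L(\nu))\le g\xi-g^2/4+\varepsilon^2$. Moreover $N_t\varepsilon^2\le\ell^3$. Under the prior, $M$ is independent of the resets and is Poisson with mean at most $\ell^2$. So Lemma A.2, (4) and (P1) give
$$Q_t(M>4\ell^3)\le2e^{D+\ell^3}\cdot e^{2\ell^2-4\ell^3}\cdot e^{2\ell^3}\le1/8.$$
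Let $\mathcal P$ be the set of paths with $\vartheta_t\in B$, with $M\le4\ell^3$, and with no reset in steps $t^\circ,\dots,t-1$. By Lemma A.3(b), $Q_t(\mathcal P)\ge1/4$.

Take a path in $\mathcal P$, and write $\vartheta_t=\nu-\delta$. Take an unspoiled step $v\in[t^\circ,t-1]$, and insert there one more jump, of size $s\in[\delta,5\delta/4]$. The states at times $v+1,\dots,t$ were at most $\nu-\delta$. Each now rises by exactly $s$, with no truncation, and the new path ends outside $B$.

Choose $\lambda\in\Lambda\cap(5\delta/8,3\delta/4]$. With $S$ and $N$ computed on $[v+1,t-1]$, equation (2) shows that the log-likelihood changes by at least
$$s\big(S+N(\delta-s/2)\big)\ \ge\ \frac s\lambda\Big(\lambda S+\frac{\lambda^2N}2\Big)\ \ge\ -2\ln(70\ell).$$
The total intensity of the admissible sizes at step $v$ is
$$\sum_{\delta T\le k\le5\delta T/4}\frac{h_v}{kZ}\ge\frac{h_v}{5Z}\ge\frac{h_v}{10\ell}.$$

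Now apply Fact C.3 to the jump counts. Take $f$ to be the likelihood times $\mathbf 1\{\vartheta_t\notin B,\ M\le4\ell^3+1\}$, and keep only the insertions just described. After normalization,
$$(4\ell^3+1)\,\pi_t(\Theta\setminus B)\ \ge\ \frac{Q_t(\mathcal P)}{10\ell\,(70\ell)^2}\sum_vh_v,$$
where the sum is the one in the statement. The claim follows. ∎

We shall use the following elementary inequality. If $x\le1$ and $\Delta_0=2^k/T\ge32\varepsilon$, then
$$x_+\le\Delta_0+\sum_{\text{scales }\Delta\ge\Delta_0}\Delta\,\mathbf 1\{x\ge\Delta\}.\tag{8}$$

**Lemma A.5 (Low samples).**

*(a) For every scale $\Delta$ and every subinterval $J'=[a',b']$ of $J$,*
$$\mathbb E\big[\#\{t\in J':t\text{ is }p\text{-good at scale }\Delta,\ \theta_t^{\max}\le\nu-\Delta\}\ \big|\ \mathcal H_{a'-1}\big]\le2n_\Delta/p.$$

*(b) We have $\ \mathbb E\sum_{t\in J}(\nu-\theta_t^{\max})_+\lesssim|J|\varepsilon+\ell^6/\sqrt\rho$.*

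*Proof.* (a) Given $\mathcal H_{t-1}$, let $o_t$ be the probability that all other arms sample at most $\nu-\Delta$. Then $\theta^{\max}_t\le\nu-\Delta$ has probability $\pi_t(B)o_t$, while $I_t=i$ has probability at least $\pi_t(\Theta\setminus B)o_t$.

The rounds with $\pi_t(B)\le1/T$ contribute at most $1$ in total. In the other good rounds, the first probability is at most $1/p$ times the second. The arm is played at most $n_\Delta+1$ times in those rounds.

(b) Fix a scale $\Delta$ and put $p=\sqrt\rho/(\ell\Delta)$. We claim that
$$\mathbb E\,\#\{t\in J:\theta_t^{\max}\le\nu-\Delta\}\lesssim\frac{\ell^5}{\Delta\sqrt\rho}.\tag{9}$$
If $p>1/2$, this follows from $|J|\le1/\rho$. Otherwise let $m=\lceil C_0\ell^6p/\rho\rceil$.

Put $a_1=t^\circ$. Let $a_{k+1}$ be the first round $t\ge a_k+2m$ of $J$ at which more than $m$ of the steps $a_k,\dots,a_k+2m-1$ are spoiled, or $\infty$ if there is none. The event $\{a_k=t\}$ is determined by $\mathcal H_{t-1}$. So (7) and Markov's inequality give $\mathbb P(a_{k+1}<\infty\mid a_k<\infty)\le1/5$. The expected number of finite $a_k$ is thus at most $5/4$.

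For $t\in J$ with $a_k+2m\le t<a_{k+1}$, at least $m$ steps of $[t^\circ,t-1]$ are unspoiled. On $\mathcal G_J$, these rounds are good by Lemma A.4, and so are the rounds before $t^\circ$. Hence at most $5m/2+1$ rounds fail to be good in expectation. Adding the bound of (a) proves (9).

Finally, apply (8) with $\Delta_0\in[32\varepsilon,64\varepsilon)$. There are at most $2\ell$ scales. ∎

On a flat interval $J$, every arm satisfies (1) with $\varepsilon_J=2\sqrt{K/|J|}$, once we take $\nu$ to be its minimum on $J$ rounded down to the grid. Let $i_J$ be a best arm in the first round of $J$, and let $\nu_J$ be its value of $\nu$. Then
$$\mu^*_t\le\nu_J+2\varepsilon_J\qquad\text{for all }t\in J.\tag{10}$$

**Lemma A.6 (Regret on one phase).** *If $J$ is a flat $\rho$-interval, then*
$$\mathbb E\sum_{t\in J}(\mu_t^*-\mu_{I_t,t})\lesssim\ell^6\big(K|J|\sqrt\rho+1/\sqrt\rho\big).$$

*Proof.* By (10), the regret of round $t$ is at most $2\varepsilon_J+(\nu_J-\theta_t^{\max})_++(\theta_t^{\max}-\mu_{I_t,t})_+$. Apply Lemmas A.5(b) and A.1(b), and use $2\sqrt{K|J|}\le K|J|\sqrt\rho+1/\sqrt\rho$. ∎

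## Appendix B. Proofs

Fix a partition of the horizon into $\Phi=\Phi_T$ flat intervals, which we call *phases*.

### Proof of Theorem V.1

Cut the phases into at most $\Phi+2\rho T$ intervals of length at most $\lfloor1/\rho\rfloor$. Each is a flat $\rho$-interval. Sum Lemma A.6 over them. ∎

### Proof of Theorem V.2

In a block of nominal length $\tau$, put $\rho=1/(K\tau)$. Since $\tau\le T$, we have $\rho\ge T^{-2}$. We apply Appendix A to the process in which this block continues regardless of alarms. That process agrees with the real one until the block ends, and every subinterval of the nominal block is a $\rho$-interval for it.

An *epoch* is a maximal run of blocks with nominal lengths $1,2,4,\dots$. It has at most $2\ell$ blocks, and their nominal lengths add up to at most twice its duration. So the nominal lengths of all blocks add up to at most $2T$.

**Step 1: there are few blocks.** Suppose an epoch begins in round $t_0$ of a phase $J$. Consider a block of this epoch that begins in $J$. By Lemma A.6, its expected regret within $J$ is $\lesssim\ell^6\sqrt{K\tau}$. This regret therefore exceeds $\Gamma\sqrt{K\tau}/8$ with probability $\lesssim\ell^{-2}$. With conditional probability at least $1/2$, this happens for none of these blocks and $\mathcal E_{t_0}$ holds.

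On that event, take such a block with $\tau>1$, and put $w=\sqrt{K/\tau}$. Since $\tau\le|J|$, we have $|\mu_t^*-\mu^*_{t_0}|\le w$ on $J$. The previous block lies in $J$ and has length $\tau/2$, so
$$|y-\mu^*_{t_0}|\le w+\sqrt2\,\Gamma w/8+4\sqrt{2\ell/\tau}\le\Gamma w/4.$$
Within $J$, the left side of (rise) is at most $\mu^*_{t_0}+w<y+\Gamma w$. The left side of (drop) is at most
$$\tau(\Gamma w/4+w)+\Gamma\tau w/8+4\sqrt{\ell\tau}<\Gamma\sqrt{K\tau}.$$
So this epoch raises no alarm in $J$.

Hence at most two epochs begin in each phase in expectation. The number $n_{\rm bl}$ of blocks satisfies $\mathbb En_{\rm bl}\le4\ell\Phi$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{\rm blocks}\sqrt{K\tau}\lesssim\sqrt{\ell KT\Phi}.\tag{11}$$

**Step 2: reduction to hidden phases.** A block with $\tau=1$ has regret at most $1$. In any other block, put $\bar y=y+\Gamma\sqrt{K/\tau}\ge0$. The test (drop) does not fire before the last round of the block. So on $\mathcal E_1$, the regret of the block is at most
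$$3\Gamma\sqrt{K\tau}+\sum_{t\in\text{block}}(\mu_t^*-\bar y)_+.\tag{12}$$
The first term is controlled by (11), and $\mathcal E_1^c$ contributes at most $1$ to $R_T$.

For a block and a phase $J$, let $d=\nu_J-\bar y\le1$. By (10), $(\mu_t^*-\bar y)_+\le d_++2\varepsilon_J$ on $J$. Call $J$ *hidden* in this block if
$$d\ge\Gamma\big(\varepsilon_J+\sqrt{K/\tau}+\sqrt{K\Phi/T}\big).$$
This is determined when the block begins. We have $\sum_J|J|\varepsilon_J\le2\sqrt{KT\Phi}$. So, by (11), the phases that are not hidden contribute $\lesssim\Gamma\sqrt{\ell KT\Phi}$ in expectation to the sums in (12).

For a hidden phase, put $\beta=\Gamma\sqrt{KT/\Phi}$ and $n=\lceil\beta/d\rceil$. Then
$$\beta\le nd\le2\beta,\qquad nd^2\ge\Gamma^2K.$$
Cut the intersection of $J$ with the nominal block into *windows* of $3n$ rounds and one shorter remainder. Each of these contributes at most $3n\cdot2d\le12\beta$ to (12).

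**Step 3: each window may end the block.** We claim that, given the history at the start of a window $W$, an alarm occurs by its end with probability at least
$$q=\tfrac18\min\{1,\,T/(\Phi\tau)\}.$$

Split $W$ into thirds $W_1,W_2,W_3$. Apply Appendix A on $W$ to the arm $i_J$, with $\nu=\nu_J$ and $\varepsilon=\varepsilon_J$. Choose a scale $\Delta_0\in(d/16,d/8]$, and put
$$p=\frac{\ell^4}{nd^2}\le\frac12,\qquad x=\frac{\ell^{11}}{nd^2}\in[C_0\ell^6p,\,1].$$
For $k\in\{1,3\}$, define
$$Y_k=\sum_{t\in W_k}\Big[(\theta^{\max}_t-\mu_{I_t,t})_++\sum_{\text{scales }\Delta\ge\Delta_0}\Delta\,\mathbf 1\{t\text{ is }p\text{-good at scale }\Delta,\ \theta_t^{\max}\le\nu-\Delta\}\Big].$$
Given the history at the start of $W_k$, Lemmas A.1(b) and A.5(a) yield
$$\mathbb EY_k\lesssim n\varepsilon_J+\ell^{3/2}\big(\sqrt{Kn}+n\sqrt{K/\tau}\big)+\frac{\ell^3}{pd}\lesssim\frac{nd}\ell.$$
So $Y_k>nd/4$ has conditional probability at most $1/10$.

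Suppose that $\mathcal G_W$ holds, that $Y_k\le nd/4$, and that every round of $W_k$ is $p$-good at every scale. By (8), $\sum_{t\in W_k}(\nu-\mu_{I_t,t})\le3nd/8$. At the end of $W_k$, the left side of (rise) is then at least $\nu-3d/8-8\sqrt{\ell/n}>\bar y$. So an alarm has occurred by that round.

There are two cases.

*Case 1: $\mathbb P(t^\circ\notin W_1)\ge1/2$.* On $\mathcal G_W\cap\{t^\circ\notin W_1\}$, Lemma A.4 makes every round of $W_1$ good. The alarm has probability at least $1/2-1/10-5T^{-5}\ge q$.

*Case 2: $\mathbb P(t^\circ\in W_1)>1/2$.* Each step $v\in W_2$ has $h_{i_J,v}\ge x$ with probability $\min\{1,\rho/x\}$, independently of the past. Moreover,
$$\frac{n\rho}x=\frac{(nd)^2}{K\tau\ell^{11}}\ge\frac T{\Phi\tau}.$$
So, with probability at least $2q$, we have $t^\circ\in W_1$ and such a step exists. Condition on this event, and let $v$ be the first such step. By (7), with probability at least $4/5$, step $v$ is never spoiled and $Y_3\le nd/4$. On $\mathcal G_W$, Lemma A.4 then makes every round of $W_3$ good. Since $q\ge1/(8T)$, the alarm has probability at least $8q/5-5T^{-5}\ge q$.

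**Step 4: summation.** By Step 3, a block enters at most $1/q\le8(1+\Phi\tau/T)$ windows in conditional expectation. Over all blocks, this gives at most $8\,\mathbb En_{\rm bl}+16\Phi$ windows. At most $n_{\rm bl}+\Phi$ remainders are entered. The hidden phases therefore contribute $\lesssim\ell\Phi\beta=\ell^9\sqrt{KT\Phi}$. Together with Step 2, this proves the theorem. ∎

### Proof of Theorem VI.1

The intervals between breakpoints are flat, so $\Phi_T\le\Upsilon_T+1$. Apply Theorems V.1 and V.2. ∎

### Proof of Theorem VI.2

**Step 1: very large $\eta$.** Let $\eta\ge T^{-1/5}$, and take constant expected rewards $(1,0)$. From round $2$ on, each posterior is at least $\eta$ times the uniform distribution. So arm $2$ is played with probability at least $\eta^2/3$ in each round, and $R_T\gtrsim T^{3/5}$.

**Step 2: both arms are played regularly.** Let $T^{-2}\le\eta\le T^{-1/5}$ and $w_0=4\lceil10/\sqrt\eta\rceil$. We claim that in a stationary environment, given any past, a given arm $i$ is played in the next $w_0$ rounds with probability at least $1/2$.

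Let $i'$ be the other arm, and let $A=\Theta\cap[3/2,2]$. Apply Lemma A.1(a) with $\Delta=\alpha=1/2$ and $\varepsilon=1/T$. The expected number of these rounds with $I_t=i'$ and $\pi_{i',t}(A)\ge1/2$ is $\lesssim\ell$. So this number exceeds $w_0/4$ with probability at most $1/4$.

Once arm $i$ has been idle for at least $w_0/2$ rounds, $\pi_{i,t}(A)\ge\eta w_0/20$. It is then played with probability at least $\eta w_0/40$ in any round with $\pi_{i',t}(A)<1/2$. It stays idle through $w_0/4$ such rounds with probability at most $e^{-\eta w_0^2/160}\le e^{-10}$. The claim follows.

If $\eta\ge T^{-6/7}$, the expected rewards $(1,0)$ now give $R_T\ge\frac12\lfloor T/w_0\rfloor\gtrsim T^{4/7}$.

**Step 3: for small $\eta$, resets get little posterior mass.** Let $\eta<T^{-6/7}$ and $\Delta=T^{-3/7}$, and take constant expected rewards $(1/2,\,1/2-\Delta)$.

Put $w=\lceil\ell^2/\sqrt\eta\rceil$. Let $\mathcal G$ be the event that $\mathcal E_1$ holds and both arms are played in every $w$ consecutive rounds. The second condition is void if $\eta<T^{-2}$. By Step 2, $\mathbb P(\mathcal G^c)\le1/T$.

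Let $r_{i,t}$ be the posterior probability, in round $t$, that arm $i$ has ever been reset. We claim that
$$\mathbb E[r_{i,t}\mathbf 1_{\mathcal G}]\lesssim\ell^5T^{-1/7}.\tag{13}$$
This is trivial if $\eta=0$. Otherwise, let $\mu$ be the expected reward of arm $i$. For an interval $I$ with $n=N_i(I)$ and $S=S_i(I)$, define
$$m(I)=\frac1{|\Theta|}\sum_{\theta\in\Theta}e^{(\theta-\mu)S-n(\theta-\mu)^2/2},\qquad Y(I)=e^{S^2/(2n)}\,\mathbf 1\{S^2\le16\ell n\},$$
with $Y(I)=1$ if $n=0$. On $\mathcal G$,
$$\frac1{\sqrt{n+1}}\lesssim m(I)\lesssim\frac{Y(I)}{\sqrt{n+1}},\qquad n+1\ge\frac{|I|+1}w.\tag{14}$$
The upper bound on $m(I)$ follows by completing the square. For the lower bound, keep the grid points within $1/(4\sqrt{n+1})$ of $\mu$ that satisfy $(\theta-\mu)S\ge0$.

Next we bound the mean of $Y(I)$. Integrate the supermartingale of Fact C.1 over $\lambda\sim\mathcal N(0,\gamma)$. This shows that
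$$M_\gamma=(1+n\gamma)^{-1/2}\exp\Big(\frac{\gamma S^2}{2(1+n\gamma)}\Big)$$
has mean at most $1$, given the history before $I$. If $n\gamma\in[\ell,2\ell)$, then $Y(I)\le e^8\sqrt{1+2\ell}\,M_\gamma$. Summing over $\gamma=\ell2^{-j}$ for $0\le j\le\log_2T$ shows that $Y(I)$ has conditional mean $\lesssim\ell^{3/2}$.

A set of $k$ reset steps splits the rounds $1,\dots,t-1$ into intervals $I_0,\dots,I_k$, the last of which may be empty. Comparing with the hypothesis of no reset,
$$r_{i,t}\le\sum_{k\ge1}(2\eta)^k\sum_{I_0,\dots,I_k}\frac{m(I_0)\cdots m(I_k)}{m([1,t-1])}.$$

Apply (14) to each factor. For the interval with the most pulls, the factor $(n+1)^{-1/2}$ cancels the denominator up to a constant times $\sqrt{k+1}$. There are $k+1$ choices for this interval, and the lengths of the other $k$ intervals determine the splitting. Summing $\sqrt{w/(|I|+1)}$ over one length gives at most $2\sqrt{wT}$. By successive conditioning, the product of the $Y(I_j)$ has mean at most $(C\ell^{3/2})^{k+1}$. Therefore
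$$\mathbb E[r_{i,t}\mathbf 1_{\mathcal G}]\lesssim\sum_{k\ge1}(k+1)^{3/2}\ell^{2k+2}\big(4\eta\sqrt{wT}\big)^k.$$
Since $\eta\sqrt{wT}\le2\ell\eta^{3/4}\sqrt T\le2\ell T^{-1/7}$, this proves (13).

**Step 4: one arm is neglected.** Let $H_1$ and $H_2$ be the two halves of the horizon. Let $\mathcal B$ be the event that both arms are played at least $\ell^2/\Delta^2$ times in $H_1$.

On $\mathcal B\cap\mathcal G$, throughout $H_2$, each empirical mean is within $4\Delta/\sqrt\ell$ of the truth. Conditionally on no reset, each posterior then gives mass at most $|\Theta|e^{-3\ell^2/50}\le1/T$ to the points at distance $\Delta/2$ or more from the truth. So arm $2$ is played in round $t\in H_2$ with conditional probability at most $r_{1,t}+r_{2,t}+2/T$. By (13),
$$\mathbb E[\mathbf 1_{\mathcal B}N_2(H_2)]\lesssim\ell^5T^{6/7}=\ell^5/\Delta^2.$$

Hence, with probability at least $3/4$, one of $N_1(H_1)$, $N_2(H_1)$ and $N_2(H_2)$ is at most $\ell^6/\Delta^2$. So there are a fixed arm $i$ and a fixed half $H$ for which the event $\mathcal C=\{N_i(H)\le\ell^6/\Delta^2\}$ has probability at least $1/4$.

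Split $H$ into $\lceil\ell^8\rceil$ intervals of nearly equal length. One of them, $W$, satisfies $\mathbb E[\mathbf 1_{\mathcal C}N_i(W)]\le1/(\ell\Delta)^2$. With $n_0=1/(\ell\Delta^2)$, Markov's inequality gives $\mathbb P(N_i(W)\le n_0)\ge1/5$.

**Step 5: change of measure.** Raise the expected reward of arm $i$ by $2\Delta$ on $W$. This creates at most two breakpoints, and makes $i$ the best arm on $W$ by at least $\Delta$.

The event $\{N_i(W)\le n_0\}$ is determined by the first $\lfloor n_0\rfloor$ rewards of arm $i$ in $W$ and by variables whose law is unchanged. The two laws of these rewards have Kullback–Leibler divergence at most $2\Delta^2n_0=2/\ell$. By Pinsker's inequality, the event has probability at least $1/6$ in the new environment. There,
$$R_T\ge\Delta(|W|-n_0)/6\gtrsim T^{4/7}/\ell^8.\qquad∎$$

### Proof of Theorem VII.1

Partition the horizon greedily into maximal flat intervals. For each interval $J$ except the last, let $V_J=\sum_{t\in J}\max_i|\mu_{i,t+1}-\mu_{i,t}|$.

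Adding one round to $J$ destroys flatness, so $V_J>\sqrt{K/(2|J|)}$. Equivalently, $1<V_J^{2/3}(2|J|/K)^{1/3}$. Summing over $J$ and applying Hölder's inequality gives $\Phi_T-1\le V_T^{2/3}(2T/K)^{1/3}$. Apply Theorems V.1 and V.2. ∎

## Appendix C. Auxiliary Lemmas

The following facts are standard.

**Fact C.1 (Ville's inequality).** A nonnegative supermartingale that starts at $1$ ever reaches $c>0$ with probability at most $1/c$. Under Assumption III.1, for every real $\lambda$, this applies to the process
$$t\mapsto\exp\big(\lambda S_i([u,t])-\lambda^2N_i([u,t])/2\big),$$
and to the analogous process that includes all rounds.

**Fact C.2 (Hoeffding's lemma).** If $\theta$ takes values in $[0,2]$, then $\mathbb Ee^{\lambda(\theta-\mathbb E\theta)}\le e^{\lambda^2/2}$ for every real $\lambda$.

**Fact C.3 (Mecke's formula).** Let $\mathbf M=(M_x)$ be a finite family of independent Poisson variables with means $c_x$, and let $e_x$ be the unit vector of coordinate $x$. For every $f\ge0$,
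$$\mathbb E\Big[f(\mathbf M)\sum_xM_x\Big]=\sum_xc_x\,\mathbb Ef(\mathbf M+e_x).$$
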